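\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\XX}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\LL}{\mathsf L}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ba}{\mathbf a}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Sharp Bounds under a Modulus of Continuity]{Sharp R\'enyi Divergence and Mixing Time Bounds for Projected Noisy Iterations under a Modulus of Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

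\begin{document}

\begin{abstract}
We determine, to leading order, how much a projected noisy iteration can remember about its initialization when its maps have modulus of continuity $\sqrt{c\delta^2+h}$. Let $\sigma^2$ be the noise variance and $\theta=h/\sigma^2$. For $c=1$, Bravo, Flores-Mella and Guzm\'an bounded the contribution of $h$ to the R\'enyi divergence of order $\alpha$ after $T$ steps by about $\frac{\alpha\theta}{2}\ln T$. We show that the optimal coefficient of $\ln T$ is $(\frac\theta2-\sqrt{2\theta})_+$, the same for every $\alpha\ge1$. This is one case of a formula that covers all $c\le1$, all diameters and all horizons. It also gives the exact worst-case exponent $\max\{1,\theta/8\}$ of the mixing time. The upper bound merges two trajectories at a random time and compares the resulting likelihood ratios with a multiplicative cascade. The lower bound is attained by a single time-independent map in dimension $O(\ln^2T)$.
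\end{abstract}

\maketitle

\noindent{\small\textbf{Keywords:} Privacy Amplification by Iteration, Langevin Algorithm, R\'enyi Divergence, Multiplicative Chaos}

\section{Introduction}

The projected Langevin algorithm and noisy gradient descent are both instances of the recursion
\begin{equation}\label{eq:iteration}
X_{t+1}=\Pi_{\XX}\left[\Phi_t(X_t)+\sigma_t\xi_t\right].
\end{equation}
Here $\XX\subseteq\R^d$ is a compact convex set of diameter at most $D$, and the $\xi_t$ are independent standard Gaussian vectors. Analyses of their mixing time and of the privacy of their last iterate rest on one estimate: a bound on the R\'enyi divergence $R_\alpha(X_T\|X_T')$ between two runs that differ only in their initialization. For nonexpansive maps, this estimate is provided by Privacy Amplification by Iteration (PABI) \cite{FMTT,AT22,AT23}.

Gradient steps on nonsmooth convex, weakly smooth or dissipative potentials can expand distances. Bravo, Flores-Mella and Guzm\'an \cite{BFG} treated these cases together through the condition
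\begin{equation}\label{eq:modulus}
\norm{\Phi_t(x)-\Phi_t(y)}^2\le c_t\norm{x-y}^2+h_t .
\end{equation}
For constant parameters $c\le 1$, $h$ and $\sigma$, write
\begin{equation}\label{eq:params}
\theta=\frac h{\sigma^2},\qquad S_T=\sum_{j=0}^{T-1}c^j,\qquad A=A_T=\frac{c^TD^2}{2\sigma^2S_T}.
\end{equation}
Their main theorem \cite[Theorem 3.4 and Corollaries 3.7--3.8]{BFG} then gives
\begin{equation}\label{eq:BFG}
R_\alpha(X_T\|X_T')\le\alpha A+\frac{\alpha\theta}2\ln(eS_T).
\end{equation}
The first term is already present when $h=0$, and the second is the price of $h$. They obtain their theorem by solving the PABI shift optimization problem exactly. This leaves open whether the second term reflects the behavior of the iterations or a limit of the method.

\subsection{Our Results}
We replace the second term of \eqref{eq:BFG} by its optimal value.

\emph{The sharp divergence bound.} Write $x_+=\max\{x,0\}$ and define
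\begin{equation}\label{eq:Lambda}
n=\max\Big\{2,\min\Big\{S_T,\frac{D^2}h\Big\}\Big\},\qquad E=\frac\theta2\ln n,\qquad \Lambda=\big(E-2\sqrt{E\ln T}\big)_+ .
\end{equation}
Error terms are expressed through
\begin{equation}\label{eq:L}
\LL=\ln\big(2+\alpha+A+\ln(T+D^2/h)\big),
\end{equation}
which is doubly logarithmic when $\alpha$ and $A$ are bounded.

\begin{theorem}[Abridged version of Theorems \ref{thm:upper} and \ref{thm:lower}]
Let $\alpha\ge1$. Every iteration with constant parameters $0<c\le1$ and $h,\sigma>0$ satisfies
\[
R_\alpha(X_T\|X_T')\le\alpha A+\Lambda+O_\theta\big(\alpha\LL+\sqrt{\LL\ln T}\big).
\]
For every choice of the parameters, some such iteration satisfies
\[
R_\alpha(X_T\|X_T')\ge A+\Lambda-O_\theta\big(\LL+\sqrt{\LL A}\big).
\]
\end{theorem}

For example, take $c=1$ and $D^2=hT$, so that $A$ is constant. For fixed $\alpha\geq 1$ and $\theta\ne8$, the full statements show that the worst-case divergence is
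\[
\Big(\frac\theta2-\sqrt{2\theta}\Big)_+\ln T+O(\ln\ln T),
\]
whereas \eqref{eq:BFG} gives $\frac{\alpha\theta}2\ln T$. The coefficient in \eqref{eq:BFG} is thus too large for every $\alpha$ and $\theta$, and the correct one does not depend on $\alpha$.

\emph{Time-varying parameters.} The factor $\alpha$ can be removed from the logarithmic term in the full setting of \cite[Theorem 3.4]{BFG}, with explicit constants. For arbitrary $c_t,\sigma_t>0$ and $h_t\le\theta\sigma_t^2$, and the corresponding value of $A$, Corollary \ref{cor:general} gives
\[
R_\alpha(X_T\|X_T')\le4\alpha(A+2\theta)+\frac\theta2\ln T .
\]

\emph{Mixing times.} The quantity $\Lambda$ reaches zero at $T=n^{\theta/8}$, and for $\theta\ge 8$ this is also the scale of the worst-case mixing time.

\begin{theorem}[Abridged version of Theorem \ref{thm:mixing}]
Fix $\theta$, and let $c=1$ and $n=D^2/h\to\infty$. The largest total variation mixing time of a time-homogeneous iteration satisfying \eqref{eq:modulus} is $n^{\max\{1,\theta/8\}+o(1)}$.
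\end{theorem}

\begin{table}[ht]
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
 & From \cite{BFG} & From \cite{BFG} and \cite{DA} & Exact worst case\\
\hline
$R_\alpha/\ln n$ at time $T=n^b$, $b\ge1$ & $\alpha\theta/2$ & $\alpha\theta/2$ & $(\theta/2-\sqrt{2\theta b})_+$\\
\hline
$\ln T_{mix,TV}/\ln n$ & $1+\theta/2$ & $1+\theta/8$ & $\max\{1,\theta/8\}$\\
\hline
\end{tabular}
\medskip
\caption{Leading coefficients for $c=1$, fixed $\alpha$ and $\theta$, and $n=D^2/h\to\infty$. The middle columns are the upper bounds that follow from earlier work. The last column is proved here.}\label{table}
\end{table}

These results have three limitations. The sharp statements concern constant parameters with $c\le1$. The term $\alpha A$ is shown to be sharp only for $\alpha=1$. Finally, the lower bounds concern the class of maps \eqref{eq:modulus}, which is the class in the main theorem of \cite{BFG}; we do not claim that the extremal map is a gradient step.

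\subsection{Related Work}
PABI is due to Feldman, Mironov, Talwar and Thakurta \cite{FMTT}. Altschuler and Talwar \cite{AT22,AT23} combined it with a diameter bound to study privacy and mixing. Besides \cite{BFG}, Chien and Li \cite{CL} went beyond nonexpansive maps, treating H\"older continuous gradients. Altschuler and Chewi \cite{AC} related shifted divergences to Harnack inequalities and to coupling by change of measure \cite{ATW}. We use both viewpoints.

The closest later work is by Daeijavad and Asoodeh \cite{DA}. For any modulus and any deterministic schedule of radii, they bound the hockey-stick divergences by those of a pair of Gaussians. For smooth nonconvex potentials, where $h=0$ and $c>1$, this yields the optimal exponential dependence of the mixing time. For $h>0$, inserting the shifts of \cite{BFG} into their Theorem 1 gives the corresponding column of Table \ref{table}. Reflection couplings \cite{EM,DBD} and long-time reverse transportation inequalities \cite{LW} also apply to noncontractive dynamics. When additional regularity is available, such as a Lipschitz drift, they can give better bounds than \eqref{eq:modulus} alone allows.

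Our upper bound uses a mixture of Gaussian shifts with a square-root singularity at a random time. Up to time reversal, this is a discrete version of the randomly started signal of Davis and Monroe \cite{DM}. Yaskov \cite{Yas} studied that signal and its relation to Gaussian multiplicative chaos, and Shamov \cite{Sha} developed the general correspondence between random shifts and chaos. We use Kahane's convexity inequality and his method of comparing chaos with cascades \cite{Kah,RV}. Our estimates for cascades follow the standard spine and barrier methods \cite{Lyo,Bra}. In the lower bound, the idea of accumulating displacement in fresh orthogonal directions goes back to the instability example of Bassily, Feldman, Guzm\'an and Talwar \cite{BFGT}.

\subsection{Organization of the Paper}
Section \ref{sec:prelim} fixes notation and lists the known facts we use. Section \ref{sec:PABI} develops PABI with random shifts and proves the upper bound. Section \ref{sec:lower} contains the matching construction, and Section \ref{sec:mixing} treats mixing times. Appendix \ref{app} proves two moment estimates for cascades.

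\section{Preliminaries}\label{sec:prelim}

\subsection{Iterations and Moduli of Continuity}
The norm is Euclidean, and the maps $\Phi_t:\XX\to\R^d$ are Borel. A \emph{modulus of continuity} of $\Phi_t$ is a nondecreasing function $\varphi_t$ with $\varphi_t(0)=0$ and $\norm{\Phi_t(x)-\Phi_t(y)}\le\varphi_t(\norm{x-y})$. Under \eqref{eq:modulus} we take $\varphi_t(\delta)=\sqrt{c_t\delta^2+h_t}$ for $\delta>0$.

An iteration has \emph{constant parameters} if $c_t=c\in(0,1]$, $h_t=h>0$ and $\sigma_t=\sigma>0$. Its maps may still depend on $t$; if they do not, it is \emph{time-homogeneous}. We read $1/(1-c)$ as $+\infty$ when $c=1$. Note that $S_k/k$ is nonincreasing in $k$. The letter $C$ denotes a positive number that depends only on $\theta$ and may change from line to line.

\subsection{Divergences and Gaussian Comparison}
For $\alpha>1$ let $R_\alpha(P\|Q)=\frac1{\alpha-1}\ln\int(dP/dQ)^\alpha\,dQ$, with value $+\infty$ unless $P\ll Q$, and let $R_1=\KL$. These divergences are nondecreasing in $\alpha$, additive on products and jointly quasi-convex, and they satisfy the data-processing inequality \cite{vEH}. By quasi-convexity, it suffices to prove upper bounds for deterministic initial points.

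Let $\alpha>1$ and $p=\alpha/(\alpha-1)$. By H\"older's inequality and its converse (see \cite{AC}), $R_\alpha(P\|Q)\le\rho$ holds if and only if
\begin{equation}\label{eq:harnack}
\Big(\int f^{1/p}\,dP\Big)^p\le e^\rho\int f\,dQ
\end{equation}
for all Borel $f$ bounded away from $0$ and $\infty$. Applying \eqref{eq:harnack} twice gives, for $q>1$, $\beta=2q/(q+1)$ and any probability measure $\mu$,
\begin{equation}\label{eq:triangle}
R_\beta(P\|Q)\le\frac q{q-1}R_2(P\|\mu)+R_q(\mu\|Q).
\end{equation}
If an event $\mathcal B$ satisfies $P(\mathcal B)\le\eps$ and $Q(\mathcal B^c)\le e^{-u}$ with $u\ge0$, then data processing gives
\begin{equation}\label{eq:binary}
\KL(P\|Q)\ge(1-\eps)u-\ln2 .
\end{equation}

\begin{lemma}[Kahane \cite{Kah}; see {\cite[Theorem 2.1]{RV}}]\label{lem:kahane}
Let $(G_i)$ and $(G_i')$ be finite centered Gaussian vectors with $\EE G_iG_j\le\EE G_i'G_j'$ for all $i,j$. For positive weights $\pi_i$ and $r\in\R\setminus[0,1]$,
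\[
\EE\Big(\sum_i\pi_ie^{G_i-\frac12\EE G_i^2}\Big)^r\le\EE\Big(\sum_i\pi_ie^{G_i'-\frac12\EE G_i'^2}\Big)^r .
\]
\end{lemma}

The cited statement covers convex functions on $\R_+$ of polynomial growth. For $r<0$, apply it to $z\mapsto(z+\eps)^r$ and let $\eps\downarrow0$.

\section{Privacy Amplification by Iteration with Random Shifts}\label{sec:PABI}

A \emph{shift} is a vector $\ba=(a_0,\dots,a_{T-1})$ with nonnegative entries, and its \emph{energy} is $\frac12\norm\ba^2$. Its \emph{radii from $\delta$} are
\[
r_0=\delta,\qquad r_{t+1}=\min\big\{D,(\varphi_t(r_t)-\sigma_ta_t)_+\big\}.
\]
The shift is \emph{feasible from $\delta$} if $r_T=0$. The recursion is monotone in $r_t$, and a radius that reaches zero stays there. We may therefore merge two trajectories before time $T$, and we will choose the merging time at random.

\begin{lemma}[Coupling]\label{lem:coupling}
Let $x,x'\in\XX$ with $\norm{x-x'}\le\delta$, let $\ba$ be a shift, and let $s\in[0,1]$. Put $Y_0=x$ and $Y_0'=x'$. Let $u_t$ be the projection of $(\Phi_t(Y_t')-\Phi_t(Y_t))/\sigma_t$ onto the centered ball of radius $a_t$, and put
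\[
Y_{t+1}=\Pi_\XX\big[\Phi_t(Y_t)+\sigma_t(\xi_t+su_t)\big],\qquad
Y'_{t+1}=\Pi_\XX\big[\Phi_t(Y'_t)+\sigma_t(\xi_t-(1-s)u_t)\big].
\]
Then $u_t$ is a function of $\xi_0,\dots,\xi_{t-1}$, and $\norm{u_t}\le a_t$ and $\norm{Y_t-Y_t'}\le r_t$.
\end{lemma}

\begin{proof}
The two points being projected are at distance $(\norm{\Phi_t(Y'_t)-\Phi_t(Y_t)}-\sigma_ta_t)_+$. Since $\Pi_\XX$ is nonexpansive and $\XX$ has diameter at most $D$, the claim follows by induction.
\end{proof}

The directions of the vectors $u_t$ depend on the past and on the maps, and we have no control over them. The next result shows that the worst case is the one in which they are all parallel and as long as possible.

\begin{theorem}[Random shifts]\label{thm:random}
Consider \eqref{eq:iteration} with arbitrary moduli and two initial points at distance at most $\delta$. Let $\ba$ be a random shift that takes finitely many values $\ba^i$, with probabilities $\pi_i>0$, each feasible from $\delta$. For a standard Gaussian vector $g\in\R^T$, put
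\[
Z_s=\sum_i\pi_i\exp\Big(s\langle\ba^i,g\rangle-\frac{s^2}2\|\ba^i\|^2\Big).
\]
\begin{enumerate}
\item[(i)] For $\alpha\ge1$, we have $R_\alpha(X_T\|X_T')\le\frac12\EE\norm\ba^2+\frac{\alpha-1}2\norm{\EE\ba}^2$.
\item[(ii)] For $q>1$, $\beta=2q/(q+1)$ and $s\in[0,1]$, we have
\[
(q-1)R_\beta(X_T\|X_T')\le q\ln\EE Z_s^{-1}+\ln\EE Z_{1-s}^q .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $P$ and $Q$ be the laws of $X_T$ and $X_T'$. Draw $\ba$ independently of the noise and run the coupling of Lemma \ref{lem:coupling}. Then $Y_T=Y_T'$; call its law $\mu$.

Condition on $\ba=\ba^i$ and let $\zeta_t=\xi_t+su_t$. By induction, $\xi_0,\dots,\xi_{t-1}$ can be recovered from $\zeta_0,\dots,\zeta_{t-1}$. Hence $su_t=v_t^i(\zeta_0,\dots,\zeta_{t-1})$ for a Borel function with $\|v_t^i\|\le sa_t^i$. Given its past, $\zeta_t$ is Gaussian with mean $v^i_t$ and identity covariance. So the unconditional law of $\zeta$ has density
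\[
M(\zeta)=\sum_i\pi_i\prod_{t<T}\exp\Big(\langle v_t^i,\zeta_t\rangle-\tfrac12\|v_t^i\|^2\Big)
\]
with respect to the standard Gaussian measure.

From now on, let $\zeta$ be standard Gaussian and independent of $g$. For $0\le t\le T$ define
\[
M^{(t)}=\sum_i\pi_i\prod_{j<t}e^{\langle v_j^i,\zeta_j\rangle-\frac12\|v_j^i\|^2}\prod_{j\ge t}e^{sa_j^ig_j-\frac12(sa_j^i)^2}.
\]
Condition on $(\zeta_j)_{j<t}$ and $(g_j)_{j>t}$. Then $M^{(t+1)}$ and $M^{(t)}$ are sums as in Lemma \ref{lem:kahane} with the same weights. Their Gaussian vectors are $(\langle v_t^i,\zeta_t\rangle)_i$ and $(sa_t^ig_t)_i$, and the covariances satisfy $\langle v_t^i,v_t^{i'}\rangle\le s^2a_t^ia_t^{i'}$. Thus $\EE(M^{(t+1)})^r\le\EE(M^{(t)})^r$ for $r\notin[0,1]$. Since $M^{(T)}=M$ and $M^{(0)}=Z_s$, we get $\EE M^r\le\EE Z_s^r$.

The measures $P$ and $\mu$ are the images, under one map, of the Gaussian measure and of the measure with density $M$. Data processing gives the first inequality below. The same argument for the noise $\xi_t-(1-s)u_t$ gives the second:
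\[
R_{1+k}(P\|\mu)\le\frac1k\ln\EE Z_s^{-k}\quad(k>0),\qquad R_q(\mu\|Q)\le\frac1{q-1}\ln\EE Z_{1-s}^q .
\]
Part (ii) follows from \eqref{eq:triangle} with $k=1$.

For (i) with $\alpha>1$, take $s=1$, so that $\mu=Q$, and take $k=\alpha-1$. Jensen's inequality gives $\ln Z_1\ge\langle\EE\ba,g\rangle-\frac12\EE\norm\ba^2$. Therefore $\ln\EE Z_1^{-k}\le\frac k2\EE\norm\ba^2+\frac{k^2}2\norm{\EE\ba}^2$. The case $\alpha=1$ follows by letting $\alpha\downarrow1$.
\end{proof}

For a deterministic shift, part (i) is the bound that is optimized in \cite{BFG}.

\subsection{An Explicit Bound for Time-Varying Parameters}
We will use two elementary inequalities, valid for $y,z,h\ge0$ and $x\ge p>0$:
\begin{equation}\label{eq:elementary}
\sqrt{(y+z)^2+h}\le y+\sqrt{z^2+h},\qquad \sqrt{x+p}-\sqrt{x-p}\le\frac p{\sqrt{x-p/2}} .
\end{equation}
For the second, the square of the left side equals $2p^2/(x+\sqrt{x^2-p^2})$, which is at most $2p^2/(2x-p)$.

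\begin{corollary}\label{cor:general}
Assume \eqref{eq:modulus} with arbitrary $c_t,\sigma_t>0$ and $0\le h_t\le\theta\sigma_t^2$. Put $\kappa_t=\prod_{l=t}^{T-1}c_l$, $V=\sum_{t<T}\kappa_{t+1}\sigma_t^2$ and $A=\kappa_0D^2/(2V)$. Then, for every $\alpha\ge1$,
\[
R_\alpha(X_T\|X_T')\le4\alpha(A+2\theta)+\frac\theta2\ln T .
\]
\end{corollary}

\begin{proof}
Let $p_t=\kappa_{t+1}\sigma_t^2/V$, $v_t=\sum_{j<t}p_j$ and $m_t=v_t+p_t/2$. For any shift, the rescaled radii $\varrho_t=r_t\sqrt{\kappa_t/V}$ from $D$ satisfy
\[
\varrho_0=\sqrt{2A},\qquad \varrho_{t+1}\le\Big(\sqrt{\varrho_t^2+\theta p_t}-a_t\sqrt{p_t}\Big)_+ .
\]
For $1\le\tau\le T$ define
\[
a_t^\tau=\frac{\sqrt{2Ap_t}}{v_\tau}+\sqrt{\frac{\theta p_t}{v_\tau-m_t}}\quad(t<\tau),\qquad a_t^\tau=0\quad(t\ge\tau).
\]
Induction with \eqref{eq:elementary} gives $\varrho_t\le\sqrt{2A}(1-v_t/v_\tau)+\sqrt{\theta(v_\tau-v_t)}$ for $t\le\tau$. Hence $\ba^\tau$ is feasible.

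Choose $\tau$ by $v_{\tau-1}<U\le v_\tau$, where $U$ is uniform on $(1/2,1)$. Then $v_\tau\ge1/2$ and $\PP(\tau=t+1)\le2p_t$. Since the entropy of $\tau$ is at most $\ln T$, it follows that $\EE\ln(1/p_{\tau-1})\le\ln(2T)$.

The midpoint rule underestimates the integral of a convex function, so
\[
\sum_{t<\tau}\frac{p_t}{\sqrt{v_\tau-m_t}}\le2\sqrt{v_\tau},\qquad\sum_{t<\tau}\frac{p_t}{v_\tau-m_t}\le2+\ln\frac1{p_{\tau-1}},
\]
where the $2$ in the second bound is the term $t=\tau-1$. Expanding the square gives
\[
\EE\norm{\ba^\tau}^2\le4A+8\sqrt{A\theta}+\theta(2+\ln(2T))\le8A+7\theta+\theta\ln T .
\]

It remains to bound the mean. The first summand of $\ba^\tau$ is a vector of norm at most $2\sqrt A$. The $t$-th coordinate of the second summand has expectation at most
\[
2\sqrt{\theta p_t}\int_{m_t}^1\frac{dx}{\sqrt{x-m_t}}=4\sqrt{\theta p_t(1-m_t)}.
\]
Since $\sum_tp_t(1-m_t)=1/2$, we obtain $\norm{\EE\ba^\tau}^2\le(2\sqrt A+\sqrt{8\theta})^2\le8A+16\theta$. Now apply Theorem \ref{thm:random}(i).
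\end{proof}

\subsection{The Sharp Bound}
We now state the main result. Recall the notation \eqref{eq:params}, \eqref{eq:Lambda} and \eqref{eq:L}.

\begin{theorem}\label{thm:upper}
Consider two runs of an iteration with constant parameters that differ only in their initialization. For all $T\ge2$ and $\alpha\ge1$,
\[
R_\alpha(X_T\|X_T')\le\alpha A+\Lambda+C\big(\alpha\LL+\sqrt{\LL\ln T}\big).
\]
If $|E-4\ln T|\ge\eps\ln T$ for some $\eps\in(0,1]$, then $\sqrt{\LL\ln T}$ can be replaced by $\LL/\eps$.
\end{theorem}

The proof has three ingredients. Proposition \ref{prop:block} treats nearby initial points and orders close to one. Lemma \ref{lem:order} raises the order by using many blocks of time. Lemma \ref{lem:approach} brings the two trajectories close before a block begins.

The first ingredient uses the following cascade. Take $B\geq 1$ complete binary trees of depth $I\ge1$, with $N=B2^I$ leaves in total, and put independent standard Gaussians on the edges. Let $G_\omega$ be the sum along the path from a root to the leaf $\omega$. The covariance of $G_\omega$ and $G_{\omega'}$ is the number $|\omega\wedge\omega'|$ of edges that their paths share. For $y\ge0$ define
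\[
W(y)=\frac1N\sum_\omega\exp\big(y\sqrt{2/I}\,G_\omega-y^2\big).
\]

\begin{lemma}[Cascade moments]\label{lem:cascade}
For $y\ge0$, $1<q\le2$ and $H\ge I\ln2$,
\begin{align}
\EE W(y)^q&\le(I+1)\exp\big((q-1)(qy^2-\ln N)_+\big),\label{eq:positive}\\
\EE W(y)^{-1}&\le Ne^{-H}e^{(y-\sqrt H)^2}+\exp\Big(3y^2-\frac{Ne^{-H}}{10^4H^4}\Big).\label{eq:negative}
\end{align}
\end{lemma}

The proof is in Appendix \ref{app}.

\begin{proposition}[One block]\label{prop:block}
Assume constant parameters. Let $\ell$ be an integer and $2\le\nu\le\ell$. Suppose that the radii of the zero shift from $\delta$ satisfy $r_t^2\le2h\nu$ for $0\le t\le\ell$. Let $1<q\le2$ and $\beta=2q/(q+1)$, and let $y,y'\ge0$ satisfy
\[
(y+y')^2\ge\frac\theta2\ln\nu,\qquad y^2\le(2+\theta)\ln\ell .
\]
Then, for initial points at distance at most $\delta$,
\[
R_\beta(X_\ell\|X_\ell')\le\frac q{q-1}\big(y-\sqrt{\ln\ell}\big)^2+\big(qy'^2-\ln\ell\big)_++\frac{C\ln(2+\ln\ell)}{q-1}.
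\]
\end{proposition}

\begin{proof}
Write $\LL_0=\ln(2+\ln\ell)$. The shift whose only nonzero entry is $a_0=\sqrt{\theta(2\nu+1)}$ is feasible, so $R_\beta\le\theta(2\ell+1)$ by Theorem \ref{thm:random}(i). We may therefore assume that $\ell$ exceeds a large constant depending only on $\theta$.

\emph{Step 1: merging at a given time.} Let $w=\lceil\nu/2\rceil$ and $b_k=(k-\frac12)^{-1/2}+w^{-1/2}$ for $1\le k\le w$. For $w\le\tau\le\ell$, define $\ba^\tau\in\R^\ell$ by $a^\tau_{\tau-k}=\sqrt\theta\,b_k$ for $1\le k\le w$, with all other entries zero. By hypothesis, its radii satisfy $r_{\tau-w}\le2\sqrt{hw}$. Downward induction on $k$, using $c\le1$ and \eqref{eq:elementary}, gives
\[
r_{\tau-k}\le\sqrt h\big(\sqrt k+k/\sqrt w\big)\qquad(0\le k\le w).
\]
So $\ba^\tau$ is feasible. We claim that
\begin{equation}\label{eq:logcov}
\langle\ba^\tau,\ba^{\tau'}\rangle\le7\theta+\theta\Big(\ln\frac w{\max\{1,|\tau-\tau'|\}}\Big)_+ .
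\end{equation}
Put $j=|\tau-\tau'|$. The left side is zero if $j\ge w$, and is $\theta\sum_{k\le w-j}b_kb_{k+j}$ otherwise. Since $\sum_{k\le i}(k-\frac12)^{-1/2}\le2\sqrt i$, the terms of this sum that contain a factor $w^{-1/2}$ add up to at most $5$. What remains is $\sum_k((k-\frac12)(k+j-\frac12))^{-1/2}$. For $j\ge1$, the terms with $k\le j$ contribute at most $2$, and the others at most $\sum_{j<k\le w}(k-\frac12)^{-1}\le\ln(w/j)$. For $j=0$ the sum is at most $2+\ln w$. This proves \eqref{eq:logcov}.

\emph{Step 2: a tree of merging times.} Let $J$ be the largest integer with $J2^J\le\ell-1$, and let $N=2^J$. For $\omega=(\omega_0,\dots,\omega_{J-1})\in\{0,1\}^J$ put
\[
\tau(\omega)=w+\sum_{k<J}\omega_k(k+2)2^{k-1}.
\]
The identity $\sum_{i<k}(i+2)2^{i-1}=k2^{k-1}$ has two consequences. First, $w\le\tau(\omega)\le w+J2^{J-1}\le\ell$. Second, $|\tau(\omega)-\tau(\omega')|\ge2^k$ when $k$ is the largest index at which $\omega$ and $\omega'$ differ. Set
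\[
H=\ln N-6\LL_0,\qquad I=\min\{\lfloor H/\ln2\rfloor,\lfloor\log_2\nu\rfloor\}.
\]
For large $\ell$ we have $\ln\ell-2\LL_0\le\ln N\le\ln\ell$. Consequently $1\le I\le J$ and $I\ln2\le\ln\nu\le I\ln2+9\LL_0$.

View $\omega$ as a leaf in a forest of $2^{J-I}$ trees of depth $I$. The digits with index at least $I$ select the tree, and $\omega_{I-1},\dots,\omega_0$ select the successive edges. With $k$ as above, $|\omega\wedge\omega'|=(I-1-k)_+$, while $|\omega\wedge\omega|=I$. Since $w\le\nu$, \eqref{eq:logcov} implies
\begin{equation}\label{eq:treecov}
\langle\ba^{\tau(\omega)},\ba^{\tau(\omega')}\rangle\le C\LL_0+\theta\ln2\cdot|\omega\wedge\omega'|\le C\LL_0+\frac{2(y+y')^2}I|\omega\wedge\omega'| .
\end{equation}

\emph{Step 3: comparison.} Apply Theorem \ref{thm:random}(ii) with $\omega$ uniform and $s=y/(y+y')$. By \eqref{eq:treecov}, the covariances of the Gaussians in $Z_s$ are dominated by those of $y\sqrt{2/I}\,G_\omega+G_*$, where $G_*$ is a single independent centered Gaussian of variance $C\LL_0$. The same holds for $Z_{1-s}$ with $y'$ in place of $y$. The contribution of $G_*$ factors out of the sums, so Lemma \ref{lem:kahane} gives
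\[
\EE Z_s^{-1}\le e^{C\LL_0}\,\EE W(y)^{-1},\qquad\EE Z_{1-s}^q\le e^{C\LL_0}\,\EE W(y')^q .
\]
We have $Ne^{-H}=e^{6\LL_0}\ge\ln^6\ell$, $H\le\ln\ell$ and $y^2\le(2+\theta)\ln\ell$. So the last term of \eqref{eq:negative} is at most $1$ for large $\ell$, and Lemma \ref{lem:cascade} yields
\[
R_\beta\le\frac q{q-1}(y-\sqrt H)^2+(qy'^2-\ln N)_++\frac{C\LL_0}{q-1}.
\]
Finally, $\ln N\ge\ln\ell-2\LL_0$, and
\begin{equation}\label{eq:replace}
(y-\sqrt H)^2-(y-\sqrt{\ln\ell})^2\le2y\,\frac{\ln\ell-H}{\sqrt{\ln\ell}}\le C\LL_0 .
\end{equation}
This completes the proof.
\end{proof}

The next lemma holds for arbitrary moduli. It explains why the factor $\alpha$ disappears: if the merging can take place in any of $m$ disjoint blocks, then its cost is paid once, at an order that tends to one as $m$ grows.

\begin{lemma}[Raising the order]\label{lem:order}
Let $m\ell\le T$ and $t_j=T-j\ell$ for $1\le j\le m$. Let $\alpha,\alpha',\beta>1$ satisfy
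\begin{equation}\label{eq:orders}
\frac1{\alpha-1}=\frac1{\alpha'-1}+\frac1{m(\beta-1)}.
\end{equation}
Suppose that for each $j$:
\begin{enumerate}
\item[(a)] some shift of energy at most $A'$ has radii from $D$ with $r_{t_j}\le\delta$;
\item[(b)] any two runs started at time $t_j$ from points at distance at most $\delta$ have divergence $R_\beta\le\rho$ at time $t_j+\ell$.
\end{enumerate}
Then $R_\alpha(X_T\|X_T')\le\alpha'A'+\rho$.
\end{lemma}

\begin{proof}
Let the initial points be $x$ and $x'$. Fix $f$ as in \eqref{eq:harnack}. Let $f_t(z)$ be the expected value of $f$ at time $T$ for the iteration started from $z$ at time $t$. Let $\mathcal F_t$ be generated by $\xi_0,\dots,\xi_{t-1}$.

For each $j$, run Lemma \ref{lem:coupling} with $s=0$ and the shift from (a), using the same noise for all $j$. The first trajectory is $X$. Let $Y^j$ be the position of the second at time $t_j$, so that $\|X_{t_j}-Y^j\|\le\delta$. Write $u_t^j$ for the corresponding vectors $u_t$, and put
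\[
M_j=\exp\sum_{t<t_j}\Big(\langle u_t^j,\xi_t\rangle-\tfrac12\|u_t^j\|^2\Big).
\]
Under the measure with density $M_j$, the vectors $\xi_t-u_t^j$, $t<t_j$, are independent standard Gaussians. This gives the identity below. The inequality follows by conditioning one step at a time, with $k=\alpha'-1$:
\begin{equation}\label{eq:girsanov}
\EE\big[M_jf_{t_j}(Y^j)\big]=f_0(x'),\qquad\EE M_j^{-k}\le e^{k(k+1)A'}.
\end{equation}
Define
\[
U_j=\Big(e^{-\rho}\,\frac{f_{t_j+\ell}(X_{t_j+\ell})}{f_{t_j}(Y^j)}\Big)^{(\beta-1)/\beta},\qquad
V_j=\frac{M_jf_{t_j}(Y^j)}{f_0(x')}\cdot U_j\cdot\frac{f(X_T)}{f_{t_j+\ell}(X_{t_j+\ell})}.
\]
By (b) and \eqref{eq:harnack}, $\EE[U_j\mid\mathcal F_{t_j}]\le1$. The blocks are disjoint and $U_j$ is $\mathcal F_{t_j+\ell}$-measurable, so $\EE\prod_jU_j\le1$. Conditioning first on $\mathcal F_{t_j+\ell}$ and then on $\mathcal F_{t_j}$, and using \eqref{eq:girsanov}, also gives $\EE V_j\le1$.

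For every $j$, the variable $F=e^{-\rho}f(X_T)/f_0(x')$ equals $V_jM_j^{-1}U_j^{1/(\beta-1)}$. The geometric mean of these $m$ identities is
\[
F=\prod_jV_j^{\frac1m}\cdot\prod_j\big(M_j^{-k}\big)^{\frac1{mk}}\cdot\Big(\prod_jU_j\Big)^{\frac1{m(\beta-1)}}.
\]
By \eqref{eq:orders}, the $2m+1$ outer exponents add up to $p=\alpha/(\alpha-1)$. H\"older's inequality therefore gives $(\EE F^{1/p})^p\le e^{(k+1)A'}$. This is \eqref{eq:harnack} with $\alpha'A'+\rho$ in place of $\rho$.
\end{proof}

The last ingredient is the optimal shift of \cite{BFG}, with a penalty on the final radius in place of the constraint that it vanish.

\begin{lemma}\label{lem:approach}
Assume constant parameters. For $t\ge1$ and $\Sigma>0$, there is a shift whose radii from $D$ satisfy
\[
\frac12\norm\ba^2+\frac{r_t^2}{2\sigma^2\Sigma}\le A_t+\frac\theta2\ln\Big(1+\frac{S_t}\Sigma\Big).
\]
\end{lemma}

\begin{proof}
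Let $\Sigma_k=(S_k+\Sigma)/c^k$, with $S_0=0$, so that $1+\Sigma_k=c\Sigma_{k+1}$. Put $\bar r_0=D$. For $0\le i<t$ and $k=t-i-1$, define
\[
\sigma a_i=\frac{\sqrt{c\bar r_i^2+h}}{1+\Sigma_k},\qquad\bar r_{i+1}=\sqrt{c\bar r_i^2+h}-\sigma a_i,
\]
and let the later entries of $\ba$ be zero. Then $r_i\le\bar r_i$ and
\[
\sigma^2a_i^2+\frac{\bar r_{i+1}^2}{\Sigma_k}=\frac{c\bar r_i^2+h}{1+\Sigma_k}=\frac{\bar r_i^2}{\Sigma_{k+1}}+\frac{hc^k}{S_{k+1}+\Sigma}.
\]
Sum over $i$, and use $D^2/\Sigma_t\le2\sigma^2A_t$ and $\frac{c^k}{S_{k+1}+\Sigma}\le\ln\frac{S_{k+1}+\Sigma}{S_k+\Sigma}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
It suffices to treat $\alpha>1$ and then let $\alpha\downarrow1$. Put $K=e^\LL\ge3$. If $T\le K^{16}$, then \eqref{eq:BFG} is at most $\alpha A+C\alpha\LL$ and we are done. Otherwise let
\[
m=\lceil6K^3\rceil,\qquad\ell=\lfloor T/(mK^2)\rfloor,\qquad\text{so that}\quad\ell\ge T/K^8\ge\sqrt T .
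\]
Fix $q\in[1+1/K,2]$ and put $\beta=2q/(q+1)$. Then $m(\beta-1)\ge2K^2\ge(\alpha-1)(1+K)$. Hence \eqref{eq:orders} defines a number $\alpha'$ with $1<\alpha'\le\alpha(1+1/K)$. We check the two conditions of Lemma \ref{lem:order}.

\emph{Condition (a).} Let $t=t_j$, so that $(1-K^{-2})T\le t\le T$. We first show that $A_t\le A+C$. If $c^{T/2}\le h/D^2$, then $A_t\le\theta/2$. Otherwise $\ln c^{-T}\le2\ln(D^2/h)\le2K$, and
\[
\frac{A_t}A=c^{-(T-t)}\frac{S_T}{S_t}\le\frac{e^{2/K}}{1-K^{-2}}\le1+\frac CK .
\]
This suffices because $A\le K$.

Apply Lemma \ref{lem:approach} with $\Sigma=S_\ell/(\kappa K)$, where $\kappa\ge1$ will be fixed in a moment. Since $S_t/S_\ell\le T/\ell\le K^8$, the right side in that lemma is at most
\[
A':=A+C+\tfrac\theta2\ln(1+\kappa K^9).
\]
Choose $\kappa$, depending only on $\theta$, so large that $2A'\le\theta\kappa K$. Then $r_t^2\le2\sigma^2\Sigma A'\le hS_\ell$. So (a) holds with $\delta=\min\{D,\sqrt{hS_\ell}\}$, and $\alpha'A'\le\alpha A+C\alpha\LL$.

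\emph{Condition (b).} Let $\nu=\min\{n,\ell\}$. For $\ell$ steps, the squared radii of the zero shift from $\delta$ are at most $\min\{D^2,2hS_\ell\}\le2h\nu$. Suppose that
\begin{equation}\label{eq:admissible}
y,y'\ge0,\qquad y+y'\ge\sqrt E,\qquad y^2\le\max\{E,\ln T\}.
\end{equation}
Since $n\le T\le\ell^2$, we have $y^2\le(2+\theta)\ln\ell$, so Proposition \ref{prop:block} provides (b). In its conclusion we may replace $\ln\ell$ by $\ln T$ as in \eqref{eq:replace}, because the two differ by at most $8\LL$. Lemma \ref{lem:order} now gives
\begin{equation}\label{eq:master}
R_\alpha\le\alpha A+C\alpha\LL+\frac{C\LL}{q-1}+\Big[\frac q{q-1}\big(y-\sqrt{\ln T}\big)^2+\big(qy'^2-\ln T\big)_+\Big].
\end{equation}

\emph{Choice of parameters.} Let $z=(\sqrt E-\sqrt{\ln T})_+$. Then $\Lambda=(z^2-\ln T)_+$ and $z^2\le\frac\theta2\ln T$. The choice $y=\sqrt{\ln T}$, $y'=z$ satisfies \eqref{eq:admissible}, and makes the bracket in \eqref{eq:master} at most $\Lambda+(q-1)z^2$. Taking $q-1=\min\{1,\sqrt{\LL/\ln T}\}\geq 1/K$ proves the first assertion.

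If $\eps<4/K$, then $\sqrt{\LL\ln T}\le\LL K\le4\LL/\eps$, and the second assertion follows from the first. Otherwise take $q=1+\eps/4$. If $E\le(4-\eps)\ln T$, then $z\le(1-\eps/4)\sqrt{\ln T}$, and the same $y$ and $y'$ make the bracket zero. If $E\ge(4+\eps)\ln T$, then $z\ge(1+\eps/5)\sqrt{\ln T}$, and hence $z^2\ge q\ln T$. In this case take $y'=z/q$ and $y=\sqrt E-y'$. The bracket equals
\[
\frac{q-1}qz^2+\frac{z^2}q-\ln T=\Lambda .\qedhere
\]
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $0<c\le1$, $h,\sigma,D>0$, $T\ge2$ and $\alpha\ge1$. There are a time-homogeneous iteration with these parameters, in dimension at most $1+\lceil\ln^2n\rceil$, and two initial points such that
\[
R_\alpha(X_T\|X_T')\ge\KL(X_T\|X_T')\ge A+\Lambda-C\big(\LL+\sqrt{\LL A}\big).
\]
\end{theorem}

The iteration is a product of two factors, which account for $\Lambda$ and for $A$. The first factor stores one bit. At each step it decodes the bit and writes it, with amplitude $\sqrt h$, in a fresh coordinate. A copy written $k$ steps ago has accumulated noise of variance $k\sigma^2$, so the combined signal-to-noise ratio is about $\theta\sum_k1/k$. To fit this memory into a set of diameter $D$, we compress it onto a small space of geometric sequences.

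\begin{lemma}[A one-bit memory]\label{lem:memory}
There is $n_0=n_0(\theta)>2$ with the following property. If $n_0\le n'\le\min\{D^2/h,1/(1-c)\}$, then there is a number $E'$ with
\[
\tfrac\theta2(\ln n'-3\ln\ln n'-3)\le E'\le\tfrac\theta2\ln n'
\]
such that the following holds for each $y\in(0,\sqrt{E'})$. There are a time-homogeneous iteration with parameters $c,h,\sigma,D$ in dimension at most $\lceil\ln^2n'\rceil$, two initial points and a Borel set $\mathcal B$ such that, for all $T\ge1$,
\[
\PP(X_T\in\mathcal B)\le2Te^{-y^2},\qquad\PP(X_T'\notin\mathcal B)\le2Te^{-(\sqrt{E'}-y)^2}.
\]
\end{lemma}

\begin{proof}
Let $\nu=n'/\ln^3n'$, $\rho=e^{-1/\nu}$ and $d=\lceil\ln^2\nu\rceil$. For large $n_0$ we have $\rho^2\le1-1/\nu\le c$. Put $\gamma=(\ln\nu)/d$ and $x_j=e^{-\gamma j}$ for $0\le j\le d$, so that $x_0=1$ and $x_d=1/\nu$.

\emph{The decoder.} Let $\mathcal K\subset\ell^2(\mathbb N_0)$ be the span of the $d$ sequences $(e^{-kx_j})_{k\ge0}$, $0\le j<d$. We identify it isometrically with $\R^d$. Define $\psi\in\mathcal K$ and $\Gamma>0$ by
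\[
\psi_k=\sum_{j<d}(x_j-x_{j+1})e^{-(k+1)x_j},\qquad
\Gamma=\sum_{k\ge0}\rho^k\psi_k=(1-e^{-\gamma})\sum_{j<d}\frac{x_je^{-x_j}}{1-\rho e^{-x_j}} .
\]
We have $\psi_k\le\int_{1/\nu}^1e^{-(k+1)x}dx\le\rho^k/(k+1)$, and therefore
\begin{equation}\label{eq:variance}
\sum_{k\ge0}(k+1)\psi_k^2\le\Gamma .
\end{equation}
For $0<x\le1$,
\[
1\ge\frac{xe^{-x}}{1-\rho e^{-x}}\ge\frac{1-x}{1+1/(\nu x)}\ge1-x-\frac1{\nu x}.
\]
The geometric sums $\sum_{j<d}x_j$ and $\sum_{j<d}1/(\nu x_j)$ are both at most $1/(1-e^{-\gamma})$, and $d\gamma^2\le1$. It follows that
\[
\ln\nu\ge\Gamma\ge d(1-e^{-\gamma})-2\ge\ln\nu-3 .
\]
Set $E'=\theta\Gamma/2$, which lies in the stated range.

\emph{The map.} Let $\mathsf R$ be the right shift on $\ell^2(\mathbb N_0)$, let $e_0$ be the first basis vector, and let $\mathsf P$ be the orthogonal projection onto $\mathcal K$. Let $\XX$ be the centered ball of radius $D/2$ in $\mathcal K$. Define
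\[
\mathcal B=\big\{x:\langle\psi,x\rangle>\sigma\sqrt{2\Gamma}\,y\big\},\qquad
\Phi(x)=\mathsf P\big(\rho\,\mathsf Rx+\sqrt h\,\one_{\mathcal B}(x)\,e_0\big).
\]
Since $\mathsf R$ is an isometry whose range is orthogonal to $e_0$,
\[
\norm{\Phi(x)-\Phi(x')}^2\le\rho^2\norm{x-x'}^2+h\le c\norm{x-x'}^2+h .
\]

Let $\mathsf M=\rho\,\mathsf{PR}$, regarded as an operator on $\mathcal K$. The left shift $\mathsf R^*$ preserves $\mathcal K$, so $\mathsf M^*=\rho\,\mathsf R^*$ on $\mathcal K$. Put $z=\sqrt h\,\mathsf P(\rho^k)_{k\ge0}$. For every $v\in\mathcal K$,
\[
\langle v,\mathsf Mz+\sqrt h\,\mathsf Pe_0\rangle=\sqrt h\Big(\sum_{k\ge0}\rho^{k+1}v_{k+1}+v_0\Big)=\langle v,z\rangle .
\]
Thus $z=\mathsf Mz+\sqrt h\,\mathsf Pe_0$. Moreover $\norm z^2\le h/(1-\rho^2)\le h\nu\le D^2/16$ for large $n_0$, and $\langle\psi,z\rangle=\sqrt h\,\Gamma=\sigma\sqrt{2\Gamma E'}$. We start from $X_0=0\notin\mathcal B$ and $X_0'=z\in\mathcal B$.

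\emph{The error probabilities.} Let $G_0=0$ and $G_{t+1}=\mathsf MG_t+\sigma\xi_t$. By \eqref{eq:variance},
\[
\operatorname{Var}\langle\psi,G_t\rangle\le\sigma^2\sum_{j\ge0}\|\mathsf R^{*j}\psi\|^2=\sigma^2\sum_{k\ge0}(k+1)\psi_k^2\le\sigma^2\Gamma .
\]
The Gaussian tail bound gives
\[
\PP(G_t\in\mathcal B)\le e^{-y^2},\qquad \PP(z+G_t\notin\mathcal B)\le e^{-(\sqrt{E'}-y)^2}.
\]
Since $\norm{\mathsf M}\le\rho$, the covariance of $G_t$ is at most $\sigma^2\nu$ times the identity. Hence $\EE\exp(\norm{G_t}^2/(4\sigma^2\nu))\le2^{d/2}$, and for large $n_0$,
\[
\PP(\norm{G_t}>D/4)\le2^{d/2}\exp\Big(-\frac{\theta\ln^3n'}{64}\Big)\le e^{-E'} .
\]

Suppose that $\norm{G_t}\le D/4$ and $G_t\notin\mathcal B$ for $1\le t\le T$. Then, by induction, the projection onto $\XX$ never acts and $X_t=G_t$, so $X_T\notin\mathcal B$. Likewise, if $\norm{G_t}\le D/4$ and $z+G_t\in\mathcal B$ for $1\le t\le T$, then $X_t'=z+G_t$, so $X_T'\in\mathcal B$. A union bound over $t$ completes the proof.
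\end{proof}

\begin{lemma}[An interval]\label{lem:interval}
Let $\XX=[0,D]$, $\Phi(x)=\sqrt c\,x$, $X_0=0$ and $X_0'=D$. For $0\le y\le\sqrt{A_T}$, the set $\mathcal B=(\sigma\sqrt{2S_T}\,y,\infty)$ satisfies
\[
\PP(X_T\in\mathcal B)\le e^{-y^2},\qquad\PP(X_T'\notin\mathcal B)\le e^{-(\sqrt{A_T}-y)^2}.
\]
\end{lemma}

\begin{proof}
Let $\Xi_t=\sigma\sum_{j=t}^{T-1}c^{(T-1-j)/2}\xi_j$ for $0\le t\le T$. Iterating the inequalities $X_{t+1}\le\max\{0,\sqrt cX_t+\sigma\xi_t\}$ and $X'_{t+1}\ge\min\{D,\sqrt cX'_t+\sigma\xi_t\}$ gives
\[
X_T\le\max_t\Xi_t,\qquad X_T'\ge c^{T/2}D+\min_t\Xi_t .
\]
Read backwards in time, $\Xi$ has independent centered Gaussian increments of total variance $\sigma^2S_T$. Since $c^{T/2}D=\sigma\sqrt{2S_TA_T}$, both bounds follow from Doob's inequality applied to exponentials of $\Xi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $D_1^2=D^2/(2+A)$ and $D_2^2=D^2-D_1^2$. We take the product of a memory of diameter $D_1$, or a single point, with the interval of Lemma \ref{lem:interval} of length $D_2$. The product map satisfies \eqref{eq:modulus}. The two factors evolve independently, so their divergences add.

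\emph{The memory.} Let $n'=n/(2+A)$. If $n'<n_0$, then $\Lambda\le E\le C\LL$, and a single point suffices. Otherwise $n'\le\min\{D_1^2/h,1/(1-c)\}$, and Lemma \ref{lem:memory} provides $E'\in[E-C\LL,E]$. Put
\[
y=\sqrt{\ln(2T(1+E))},\qquad u=E'-2y\sqrt{E'} .
\]
We have $y\le\sqrt{\ln T}+\ln(2+2E)/\sqrt{\ln T}$ and $E\le\frac\theta2\ln T$. Hence $u\ge E-2\sqrt{E\ln T}-C\LL$. If $u\le0$, then again $\Lambda\le C\LL$ and a point suffices. If $u>0$, then $y<\sqrt{E'}$, and the two probabilities in Lemma \ref{lem:memory} are at most $1/(1+E)$ and $e^{-u}$. By \eqref{eq:binary} and $u\le E$, this factor contributes at least $u-2\ge\Lambda-C\LL$.

\emph{The interval.} Its value of $A_T$ is $\tilde A=AD_2^2/D^2\in[A-1,A]$. If $\tilde A\ge\LL$, apply Lemma \ref{lem:interval} with $y=\sqrt\LL$. By \eqref{eq:binary}, this factor contributes at least
\[
(1-e^{-\LL})\big(\sqrt{\tilde A}-\sqrt\LL\big)^2-\ln2\ge A-2\sqrt{\LL A}-2 .
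\]
If $\tilde A<\LL$, the last expression is negative, so it is again a lower bound.
\end{proof}

\section{Mixing Time Bounds}\label{sec:mixing}

For a time-homogeneous iteration, let $\bar d(t)$ be the supremum of the total variation distance at time $t$ over pairs of initial points. The function $\bar d$ is submultiplicative. If $\bar d(t)<1$ for some $t$, then the $t$-step kernel is a strict contraction in total variation, and there is a unique stationary distribution. The worst-case distance to it at time $t$ lies between $\bar d(t)/2$ and $\bar d(t)$ (see \cite[Chapter 4]{LP}). We write $T_{mix,TV}(\eps)$ for the first time at which this distance is at most $\eps$.

In this section $n=\min\{D^2/h,1/(1-c)\}$, and we assume $n\ge2$. This is the limit of the quantity in \eqref{eq:Lambda} as $T\to\infty$.

\begin{theorem}\label{thm:mixing}
Let $\chi=\max\{1,\theta/8\}$ and $T_0=\lceil n\ln(D^2/(hn))\rceil$. Every time-homogeneous iteration with constant parameters satisfies, for $0<\eps<1$,
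\[
T_{mix,TV}(\eps)\le\big(T_0+\lceil n^\chi\rceil\big)\Big\lceil e^{C\sqrt{\ln n\,\ln(2+\ln n)}}\ln(1/\eps)\Big\rceil .
\]
Conversely, if $n$ exceeds a constant depending only on $\theta$, then some such iteration has $T_{mix,TV}(1/4)\ge n^\chi/(\ln n)^C$.
\end{theorem}

\begin{proof}
The radii of the zero shift from $D$ satisfy $r_t^2\le\min\{D^2,c^tD^2+hS_t\}$. We claim that $r_t^2\le2hn$ for all $t\ge T_0$. This is clear if $n=D^2/h$. If $n=1/(1-c)$, it follows from $c^t\le e^{-t/n}$ and $S_t\le n$.

Run two chains with the same noise for $T_0$ steps. Then apply Proposition \ref{prop:block} conditionally, with
\[
\delta=r_{T_0},\qquad\nu=n,\qquad\ell=\lceil n^\chi\rceil,\qquad y=y'=\sqrt{\ln\ell},
\]
and with $q-1=\min\{1,\sqrt{\ln(2+\ln\ell)/\ln\ell}\}$. This is allowed because $4\ln\ell\ge\frac\theta2\ln n$. After $\ell$ further steps, the KL divergence is at most $C\sqrt{\ln n\,\ln(2+\ln n)}$. The Bretagnolle--Huber inequality bounds total variation by $1-\frac12e^{-\KL}$, so
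\[
\bar d(T_0+\ell)\le1-e^{-C\sqrt{\ln n\,\ln(2+\ln n)}}.
\]
Submultiplicativity gives the upper bound.

For the lower bound with $\theta\ge8$, use Lemma \ref{lem:memory} with $n'=n$ and $y=\sqrt{E'}/2$. For $t\le e^{E'/4}/10$, both error probabilities are at most $1/5$, so $\bar d(t)\ge3/5$. It remains to note that $e^{E'/4}\ge n^{\theta/8}/(e\ln n)^{3\theta/8}$.

For $\theta<8$, use Lemma \ref{lem:interval}. If $1\le t\le n/\ln n$ and $n$ is large, then $c^t\ge(1-1/n)^t\ge1/2$, so $A_t\ge\frac\theta4\ln n$. With $y=\sqrt{A_t}/2$, both error probabilities are again at most $1/5$ for large $n$.
\end{proof}

\begin{remark}
For the projected Langevin algorithm, $\Phi=\mathrm{id}-\eta\nabla f$ and $\sigma^2=2\eta$, and the moduli are listed in \cite[Table 1]{BFG}.

If $f$ is convex and $L$-Lipschitz, then $c=1$ and $h=4\eta^2L^2$. Whenever $\eta L^2\le4$ we may enlarge $h$ to $8\sigma^2$, and Theorem \ref{thm:mixing} gives $T_{mix,TV}(1/4)\le(D^2/\eta)^{1+o(1)}$ as $D^2/\eta\to\infty$. The bound of \cite[Theorem 4.2]{BFG} has no $o(1)$, but requires $\eta L^2=O(1/\ln(DL))$.

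If $f$ is smooth and $(\lambda,\kappa)$-strongly dissipative in the sense of \cite{BFG}, then $\theta=\lambda$. The exponent of $1/(1-c)$ falls from $1+\lambda/2$ in \cite[Theorem 4.3]{BFG} to $\max\{1,\lambda/8\}+o(1)$.
\end{remark}

\appendix
\section{Moments of the Cascade}\label{app}

We prove Lemma \ref{lem:cascade}. Let $G_{\omega,k}$ be the sum over the first $k$ edges of the path to $\omega$, and let
\[
W_{\omega,k}=\exp\big(y\sqrt{2/I}\,G_{\omega,k}-y^2k/I\big).
\]
Then $W=W(y)$ is the average of the variables $W_{\omega,I}$.

\begin{proof}[Proof of \eqref{eq:positive}]
Fix a leaf $\omega$, and let $\mathcal G$ be generated by the variables on its path. For $k\ge1$, at most $2^{I-k}$ leaves share exactly $k$ edges with $\omega$. Also $2^{I-k}/N=1/(B2^k)\le N^{-k/I}$. Hence
\[
\EE[W\mid\mathcal G]\le\sum_{k=0}^IN^{-k/I}W_{\omega,k}.
\]
By symmetry, $\EE W^q=\EE[W_{\omega,I}W^{q-1}]$. The function $z\mapsto z^{q-1}$ is concave and subadditive, so conditioning on $\mathcal G$ gives
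\[
\EE W^q\le\sum_{k=0}^IN^{-(q-1)k/I}\,\EE W_{\omega,k}^q=\sum_{k=0}^I\exp\Big((q-1)\frac kI(qy^2-\ln N)\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{eq:negative}]
Let $x=\sqrt{2H/I}$, so that $x\ge1$ and $2e^{-x^2/2}\le1$. Consider the events
\[
\mathcal A_\omega=\big\{xI\le G_\omega\le xI+1/x,\ \text{ and }G_{\omega,k}\le\tfrac kIG_\omega\text{ for all }k\big\}.
\]
For any values of the $I$ increments, some cyclic rotation of them satisfies the second condition: start just after an index that maximizes $G_{\omega,k}-\frac kIG_\omega$. Rotations preserve the law of the increments and their sum. Therefore
\[
\PP(\mathcal A_\omega)\ge\frac1I\,\PP(xI\le G_\omega\le xI+1/x)\ge\frac{e^{-H-3/2}}{I\sqrt{4\pi H}} .
\]

Let $|\omega\wedge\omega'|=k$. On $\mathcal A_\omega\cap\mathcal A_{\omega'}$, the variable $G_\omega+G_{\omega'}-G_{\omega,k}$ is at least $x(2I-k)-1/x$. It is centered Gaussian with variance $2I-k$, so the exponential Markov inequality with parameter $x$ gives
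\[
\PP(\mathcal A_\omega\cap\mathcal A_{\omega'})\le e^{1-x^2(2I-k)/2}.
\]
One tree contains at most $2^{2I-k}$ such ordered pairs. The number of its leaves for which $\mathcal A_\omega$ occurs thus has second moment at most
\[
e\sum_{k=0}^I\big(2e^{-x^2/2}\big)^{2I-k}\le e(I+1)2^Ie^{-H}.
\]
By the Cauchy--Schwarz inequality and $I\le H/\ln2$, this number is positive with probability at least
\[
\frac{2^Ie^{-H}}{4\pi e^4HI^2(I+1)}\ge\frac{2^Ie^{-H}}{5000H^4}.
\]
The $B$ trees are independent, so the event $\mathcal E=\{\max_\omega G_\omega<xI\}$ has probability at most $\exp(-Ne^{-H}/(5000H^4))$.

Outside $\mathcal E$, the largest term of $W$ alone gives
\[
W^{-1}\le Ne^{y^2-2y\sqrt H}=Ne^{-H}e^{(y-\sqrt H)^2}.
\]
By convexity, $\EE W^{-2}\le\EE W_{\omega,I}^{-2}=e^{6y^2}$. Hence $\EE[W^{-1}\one_{\mathcal E}]\le e^{3y^2}\PP(\mathcal E)^{1/2}$. Adding the two contributions proves \eqref{eq:negative}.
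\end{proof}

\begin{thebibliography}{99}

\bibitem{AC} J. M. Altschuler and S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520, 2023.

\bibitem{AT22} J. M. Altschuler and K. Talwar. Privacy of noisy stochastic gradient descent: more iterations without more privacy loss. In \emph{NeurIPS}, 2022.

\bibitem{AT23} J. M. Altschuler and K. Talwar. Resolving the mixing time of the Langevin algorithm to its stationary distribution for log-concave sampling. In \emph{COLT}, 2023.

\bibitem{ATW} M. Arnaudon, A. Thalmaier and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. \emph{Bull. Sci. Math.}, 130:223--233, 2006.

\bibitem{BFGT} R. Bassily, V. Feldman, C. Guzm\'an and K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. In \emph{NeurIPS}, 2020.

\bibitem{Bra} M. Bramson. Maximal displacement of branching Brownian motion. \emph{Comm. Pure Appl. Math.}, 31:531--581, 1978.

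\bibitem{BFG} M. Bravo, J. P. Flores-Mella and C. Guzm\'an. Mixing times and privacy analysis for the projected Langevin algorithm under a modulus of continuity. \emph{J. Mach. Learn. Res.}, 26(304):1--33, 2025. Statement numbers refer to arXiv:2501.04134.

\bibitem{CL} E. Chien and P. Li. Convergent privacy loss of noisy-SGD without convexity and smoothness. arXiv:2410.01068, 2024.

\bibitem{DA} A. Daeijavad and S. Asoodeh. Exponentially sharp mixing bounds for non-convex projected Langevin Monte Carlo. arXiv:2612.19641, 2026.

\bibitem{DM} B. Davis and I. Monroe. Randomly started signals with white noise. \emph{Ann. Probab.}, 12(3):922--925, 1984.

\bibitem{DBD} V. De Bortoli and A. Durmus. Convergence of diffusions and their discretizations: from continuous to discrete processes and back. arXiv:1904.09808, 2019.

\bibitem{EM} A. Eberle and M. B. Majka. Quantitative contraction rates for Markov chains on general state spaces. \emph{Electron. J. Probab.}, 24, 2019.

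\bibitem{vEH} T. van Erven and P. Harremo\"es. R\'enyi divergence and Kullback--Leibler divergence. \emph{IEEE Trans. Inform. Theory}, 60(7):3797--3820, 2014.

\bibitem{FMTT} V. Feldman, I. Mironov, K. Talwar and A. Thakurta. Privacy amplification by iteration. In \emph{FOCS}, 2018.

\bibitem{Kah} J.-P. Kahane. Sur le chaos multiplicatif. \emph{Ann. Sci. Math. Qu\'ebec}, 9(2):105--150, 1985.

\bibitem{LP} D. A. Levin and Y. Peres. \emph{Markov Chains and Mixing Times}. Second edition, American Mathematical Society, 2017.

\bibitem{LW} J. Lu and Y. Wang. Long-time reverse transportation inequalities for non-globally-dissipative Langevin dynamics. arXiv:2512.18598, 2025.

\bibitem{Lyo} R. Lyons. A simple path to Biggins' martingale convergence for branching random walk. In \emph{Classical and Modern Branching Processes}, Springer, 1997.

\bibitem{RV} R. Rhodes and V. Vargas. Gaussian multiplicative chaos and applications: a review. \emph{Probab. Surv.}, 11:315--392, 2014. arXiv:1305.6221.

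\bibitem{Sha} A. Shamov. On Gaussian multiplicative chaos. \emph{J. Funct. Anal.}, 270(9):3224--3261, 2016.

\bibitem{Yas} P. A. Yaskov. Spontaneously started signals with white noise. \emph{Teor. Veroyatnost. i Primenen.}, 69(4):712--728, 2024.

\end{thebibliography}

\end{document}
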